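\documentclass{amsart}
\title[On the chaining effect of $SL(\alpha)$]{On the chaining effect of $\alpha$-unchaining single linkage on large samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{definicion}{Definition}[section]
\newtheorem{prop}[definicion]{Proposition}
\newtheorem{lema}[definicion]{Lemma}
\newtheorem{obs}[definicion]{Remark}
\newtheorem{teorema}[definicion]{Theorem}

\newcommand{\br}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\bb}{\mathbb{B}}
\newcommand{\bp}{\mathbb{P}}

\begin{document}

\begin{abstract}
The hierarchical clustering method $SL(\alpha)$ was designed to keep dense clusters apart when only a sparse connection joins them. We ask whether it does so on a large sample from a density with a deep valley. On the line it does: a valley is detected once the ratio between the peaks and the bottom exceeds a constant times $\alpha$. In dimension $d\geq2$ we prove that there is a number $\alpha_0(d)$, independent of the density, such that for $\alpha\geq\alpha_0(d)$ no valley of positive density is detected, however deep. A single block spreads over the whole support at scale $n^{-1/d}$, and on a cube the dendrogram has the same height as that of single linkage, up to a constant depending only on $d$.
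\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Hartigan asked in \cite{H} whether a hierarchical clustering of $n$ independent points with density $f$ eventually separates the regions where $f$ is high. He showed that single linkage ($SL$) does so on the line and fails in higher dimension, where only a fractional version survives. See also \cite{P95}. Carlsson and M\'emoli proved in \cite{CM} that the $SL$ dendrogram of the sample converges to a limit which depends only on the support. In particular, its height tends to $0$ if the support is connected. There are modifications of $SL$ which recover the high density regions, see \cite{CDKL} and \cite{EBW}. They use a parameter which grows with $n$.

Mart\'inez-P\'erez introduced in \cite{M1} a remedy for chaining with a fixed parameter: $\alpha$-unchaining single linkage, or $SL(\alpha)$. It refuses to merge two blocks if each contains a simplex of the Rips complex whose dimension is more than $\alpha$ times that of any simplex joining them. Its stability was studied in \cite{M2}. In \cite{M3} he proved that it equals $SL$ when $\alpha\geq(n-2)/2$, that it never merges two points earlier than $SL$ does (property $A3$), and that adding points may delay a merger (failure of property $A2$). These results are deterministic, and we know of none about $SL(\alpha)$ on random samples.

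The question treated here is how deep a valley of $f$ must be for $SL(\alpha)$ to keep its two sides apart up to a height which does not vanish as $n\to\infty$. There is an obvious guess. At a scale $t$ with $nt^d\gg\log n$, the largest simplices near $z$ have dimension proportional to $f(z)$. Thus, the two sides should stay apart when both peaks are more than $\alpha$ times higher than the valley.

On the line the guess is right up to an absolute constant. See Theorem \ref{Th: line}. Our main result, Theorem \ref{Th: main}, is that it is false in every dimension $d\geq2$. There is $\alpha_0(d)$ such that, for every $\alpha\geq\alpha_0(d)$ and every bounded, continuous, positive density on a bounded connected open set, one block is spread over the whole set at scale $O(n^{-1/d})$. Consequently, the method is not consistent in Hartigan's sense and its height tends to $0$. On a cube the height is at most
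\[C(d)\Big(\frac{\log n}{n\min f}\Big)^{1/d},\]
which is the order of the height of $SL$. Notice that $\alpha$ is fixed first, and then the ratio $\max f/\min f$ may be as large as we like.

The reason is that the outcome is decided at scale $n^{-1/d}$. There, the largest simplices are accidental clumps with about $\log n/\log\log n$ points, whatever the value of $f$, see \cite[Chapter 6]{P}. If $d\geq2$, the frontier between two large blocks is long enough to contain a clump of comparable size. The difficulty is that the frontier is chosen by the algorithm and might avoid the clumps. Hartigan's argument gives nothing, since the blocks of $SL(\alpha)$ are smaller than those of $SL$, and the failure of $A2$ prevents us from adding points to force a merger.

We use clumps lying in small holes of the sample, whose location the algorithm ignores until a prescribed time. Section \ref{Section: gaps} shows that a frontier cannot avoid the holes. It uses the enhancement method of Aizenman and Grimmett \cite{AG}, with a local modification modelled on that of Franceschetti, Penrose and Rosoman \cite{FPR}. Section \ref{Section: giant} uncovers larger and larger clumps in about $\log\log n$ stages. Each stage adapts the sprinkling argument of Benjamini and Tassion \cite{BT}.

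The results are summarized in Table \ref{tabla}.

\section{Background and notation}

Let $\bb(z,r)$ be the closed Euclidean ball and $\Lambda_r=[-r,r]^d$. The \emph{width} of a set is its diameter in the maximum norm. A \emph{$t$-chain} is a sequence of points with consecutive distances at most $t$. This defines $t$-connected sets and $t$-components.

Let $X\subset\br^d$ be finite and let $0=t_0<t_1<\cdots$ be its distances. For $Y\subset X$, the simplices of the Rips complex $F_t(Y)$ are the nonempty sets $\Delta\subset Y$ of diameter at most $t$, and $\dim\Delta=\#\Delta-1$. We write $w_t(Y)=\dim F_t(Y)$.

Let us recall from \cite{M1,M3} the dendrogram $\theta=\theta_\alpha$ of $SL(\alpha)$, where $\alpha$ is a positive integer. The partition $\theta(0)$ consists of singletons, and $\theta$ is constant between consecutive $t_i$. Two blocks $B,B'$ of $\theta(t_{i-1})$ are \emph{adjacent at $t_i$} if some $\Delta\in F_{t_i}(B\cup B')$ meets both and
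\begin{equation}\label{Eq: rule}
\alpha\dim\Delta\geq\min\{w_{t_i}(B),w_{t_i}(B')\}.
\end{equation}
Then $\theta(t_i)$ is obtained by merging each connected component of this graph. The \emph{height} $h_\alpha(X)$ is the first $t$ with $\theta(t)=\{X\}$. We refer to $t$ as time.

\begin{obs}\label{Remark: basic}
The following facts are immediate by induction on $i$. The method commutes with similarities. Every block of $\theta(t)$ is $t$-connected. If $B_t$ is the block of $\theta(t)$ containing a given point, then $w_t(B_t)$ is nondecreasing. If $Y$ is a union of $t$-components of $X$, the restriction of $\theta(t)$ to $Y$ is determined by $Y$ and the list of all $t_i\leq t$.
\end{obs}

\begin{lema}\label{Lemma: merge}
Suppose that $K\cup\{x\}\subset X$ has diameter $t_i$, and that $K\subset B$ and $x\in B'$ for different blocks $B,B'$ of $\theta(t_{i-1})$. Then either $B$ and $B'$ merge at $t_i$, or $w_{t_i}(B)$ and $w_{t_i}(B')$ both exceed $\alpha\#K$.
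\end{lema}

\begin{proof}
Take $\Delta=K\cup\{x\}$ in (\ref{Eq: rule}).
\end{proof}

\begin{lema}\label{Lemma: absorb}
Let $\alpha$ be large enough in terms of $d$, and let $B\in\theta(t_{i-1})$. A simplex of maximal dimension of $F_{t_i}(B)$ has a vertex $z$ such that $B$ is adjacent at $t_i$ to every other block meeting $\bb(z,t_i/2)$.
\end{lema}

\begin{proof}
Split the simplex into at most $\alpha$ sets of diameter at most $t_i/2$. Let $K$ be the largest one and let $z\in K$. If $x\in\bb(z,t_i/2)$ lies in another block, then $K\cup\{x\}$ satisfies (\ref{Eq: rule}).
\end{proof}

For $d\geq2$, let $\mu_c\in(0,\infty)$ be the critical intensity for a homogeneous Poisson process in $\br^d$ to have an infinite $1$-component. We use the Mecke and Margulis--Russo formulas, see \cite{LP}, and the following facts. The second is due to Penrose and Pisztora \cite{PP}.

\begin{teorema}\cite[Lemma 10.2 and Proposition 10.13]{P}\label{Th: perc}
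Consider a Poisson process of constant intensity $\lambda\neq\mu_c$ in $\br^d$, $d\geq2$. There is $c>0$ such that for all large $r$, with probability at least $1-e^{-cr}$:
\begin{itemize}
\item[i)] if $\lambda<\mu_c$, no $1$-chain joins $\Lambda_1$ to the complement of $\Lambda_r$;
\item[ii)] if $\lambda>\mu_c$, the points in a given cube of side $r$ have exactly one $1$-component of width at least $r/20$, and it comes within distance $1$ of every face.
\end{itemize}
\end{teorema}

Local modifications are justified by the following standard estimate.

\begin{lema}\label{Lemma: energy}
Consider a Poisson process with intensity $\nu\in[\mu_c/2,2\mu_c]$ on a bounded set $Z$, and a family of disjoint congruent cubes in $Z$. Let $E,E'$ be events. Suppose that in every configuration of $E$ we can delete some points of $Z$, and then select some empty cubes, so that putting one point anywhere in each selected cube gives a configuration of $E'$. Then $\bp(E)\leq C\,\bp(E')$, where $C$ depends only on $d$, the volume $v$ of the cubes and a bound for the volume of $Z$.
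\end{lema}

\begin{proof}
For a set $S$ of cubes, let $E_S$ be the event that they are empty and every way of filling them gives $E'$. Then $\bp(E')\geq(\mu_cv/2)^{\#S}\,\bp(E_S)$. By the Mecke formula, the expected number of ways to reach $E_S$ by deleting points of $Z$ is $e^{\int_Z\nu}\,\bp(E_S)$. Sum over $S$.
\end{proof}

From now on, $X_n$ is the set of the first $n$ terms of a sequence of independent points with density $f$. Almost surely, different pairs of points are at different distances.

\section{$SL(\alpha)$ on the line}

Let $X\subset\br$ have distinct distances. A \emph{run} is a set of consecutive points of $X$. A \emph{cut} is a pair $g$ of consecutive points lying in different blocks. Let $\gamma_t(g)$ be the largest dimension of a simplex of $F_t(X)$ containing $g$, or $-\infty$ if there is none.

\begin{lema}\label{Lemma: line}
Every block is a run. The cut $g$ between $B,B'\in\theta(t_{i-1})$ disappears at $t_i$ if and only if $\alpha\gamma_{t_i}(g)\geq\min\{w_{t_i}(B),w_{t_i}(B')\}$. At most one cut disappears at each $t_i$.
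\end{lema}

\begin{proof}
Assume that the blocks of $\theta(t_{i-1})$ are runs. Every simplex extends to a run with the same diameter. If all the runs of $F_{t_i}(X)$ through $g$ lie in $B\cup B'$, the only possible adjacency across $g$ is that of $B$ and $B'$, and (\ref{Eq: rule}) is the stated inequality. Otherwise, one of these runs contains one of the two blocks and a point of the other. Then the blocks are adjacent and the inequality holds. This proves the first two claims.

If $g$ disappears at $t_i$, then $\gamma_{t_i}(g)>\gamma_{t_{i-1}}(g)$ by Remark \ref{Remark: basic}. Hence $g\subset[x,y]$, where $x,y$ is the unique pair with $y-x=t_i$. Suppose that $[x,y]$ contains two cuts $g<g'$ of $\theta(t_{i-1})$. The run from $x$ to the left point of $g'$ has diameter at most $t_{i-1}$, and it contains $g$ and the whole block to its right. So $g$ would have disappeared by time $t_{i-1}$, a contradiction.
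\end{proof}

\begin{teorema}\label{Th: line}
There is an absolute constant $C$ such that the following holds for every $\alpha\geq2$ and every continuous positive density $f$ on $[0,1]$.
\begin{itemize}
\item[a)] Let $0<a<b<c<1$. Suppose that $f$ is nonincreasing on $[a,b]$, nondecreasing on $[b,c]$, and $\min\{f(a),f(c)\}\geq C\alpha f(b)$. Then there is $\delta>0$ such that, almost surely for large $n$, no block of $\theta(\delta)$ meets both $[0,a]$ and $[c,1]$.
\item[b)] If $\min\{f(x),f(z)\}<\alpha f(y)$ for all $x\leq y\leq z$, then $h_\alpha(X_n)\to0$ almost surely.
\end{itemize}
\end{teorema}

\begin{proof}
Apply Bernstein's inequality to the intervals whose ends are quantiles of order $i/n$. We obtain an absolute $C_0\geq1$ such that, almost surely for large $n$, every interval $I$ satisfies
\[\Big|\#(X_n\cap I)-n\int_If\Big|\leq\frac n{50}\int_If+C_0\log n.\]
For a), let $C=800C_0$, $L=400C_0f(b)$ and $t_*=\log n/(2nf(b))$. Choose $a'\in(a,b)$ and $c'\in(b,c)$ with $f(a')=f(c')=L$. If $\delta$ is small and $t_*/2\leq t\leq\delta$, then an interval of length $t$ containing $x\in[a,c]$ has at most $1.1\,nt\max\{f(x),L\}$ sample points. It has at least $0.9\,ntf(x)+1$ if $f(x)\geq L$.

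A small neighbourhood of $b$ contains order $n/\log n$ disjoint intervals of length $t_*$, each empty with probability at least $n^{-0.6}$. The counts are negatively associated, so almost surely for large $n$ one of them is empty. This gives a cut $g_0\subset(a',c')$ which is still present at time $t_*$. Also, some distance $t_i$ lies in $[t_*/2,t_*]$.

Let $g\subset[a,a']$ be a cut of $\theta(t_{i-1})$ with right point $x$. Then $\gamma_{t_i}(g)\geq0.9\,nt_if(x)$. The block $B'$ to its right ends no later than $g_0$, so $w_{t_i}(B')\leq1.1\,nt_if(x)$. Since $\alpha\geq2$, the cut disappears. Thus $X_n\cap[a,a']$ lies in one block of $\theta(t_*)$ and, by symmetry, $X_n\cap[c',c]$ lies in another.

Suppose that these two sets are merged at a time $t\leq\delta$. By Lemma \ref{Lemma: line}, just before $t$ there is exactly one cut $g$ between them. It has a point in $[a',c']$, so $\gamma_t(g)\leq1.1\,ntL$. The blocks on its two sides have $w_t\geq0.9\,nt\cdot2\alpha L$. This contradicts Lemma \ref{Lemma: line}.

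For b), by compactness the hypothesis holds with $\alpha(1-\varepsilon)/(1+\varepsilon)$ in place of $\alpha$, for some $\varepsilon>0$. Fix any small $\delta$ and a distance $t\in[\delta,2\delta]$. By the Glivenko--Cantelli theorem, for large $n$ a cut at $y$ has $\gamma_t\geq(1-\varepsilon)ntf(y)$, while its two blocks have $w_t$ at most $(1+\varepsilon)nt\max_{[0,y]}f$ and $(1+\varepsilon)nt\max_{[y,1]}f$. So no cut survives time $t$.
\end{proof}

\section{Connections through gaps}\label{Section: gaps}

From now on $d\geq2$. In this section all constants depend only on $d$.

\begin{definicion}
A point $o\in10\bz^d$ is a \emph{gap} of a configuration if $\bb(o,2.5)$ contains exactly two points, one within $10^{-4}$ of $o+2e_1$ and the other within $10^{-4}$ of $o-2e_1$. They are the \emph{ends} of the gap. For $U\subset\br^d$, let $H(U)$ be the graph on the points in $U$ whose edges join points at distance at most $1$, and also the two ends of each gap with $\bb(o,2.5)\subset U$.
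\end{definicion}

The edges across gaps make a slightly subcritical process behave like a supercritical one.

\begin{prop}\label{Prop: enhancement}
There are $\rho>0$ and $\mu_c/2\leq\mu<\mu_c<\mu'\leq2\mu_c$ with the following property. Let $A,A',V$ be Borel subsets of a bounded Borel set $U$, with $V$ at distance at least $3\rho$ from $A\cup A'\cup(\br^d\setminus U)$. The probability at intensity $\mu$ that $H(U)$ joins $A$ to $A'$ is at least the probability that a $1$-chain in $U$ joins them when the intensity is $\mu'$ on $V$ and $\mu$ elsewhere.
\end{prop}

\begin{proof}
Take intensity $\mu+\zeta1_V$, with $\mu\in[\mu_c/2,\mu_c]$ and $\zeta\in[0,\mu_c]$. Give each $o\in10\bz^d$ an independent switch, which is on with probability $q$. Let $E$ be the event that $H(U)$ joins $A$ to $A'$ using only gaps whose switch is on, and let $\Theta(\zeta,q)=\bp(E)$. We claim that
\begin{equation}\label{Eq: AG}
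\partial_\zeta\Theta\leq C\,\partial_q\Theta\qquad\text{for }1/4\leq q\leq3/4.
\end{equation}
Then, for $\zeta=\min\{1/(2C),\mu_c\}$, we have
$\Theta(0,1)\geq\Theta(0,3/4)\geq\Theta(\zeta,1/4)\geq\Theta(\zeta,0)$.
It suffices to take $\mu=\mu_c-\zeta/2$ and $\mu'=\mu+\zeta$.

Call a point of the configuration \emph{pivotal} if $E$ holds, but fails when that point is deleted. Then $\partial_\zeta\Theta$ is at most $\mu^{-1}$ times the expected number of pivotal points in $V$, while $\partial_q\Theta$ is the expected number of pivotal switches. Deleting a point destroys only the edges incident to it. So all pivotal points lie on any shortest path from $A$ to $A'$, and a set of diameter $1$ contains at most two of them. Let $P_o$ be the event that $V\cap(o+\Lambda_5)$ contains a pivotal point. To obtain (\ref{Eq: AG}) it is enough to prove
\begin{equation}\label{Eq: piv}
\bp(P_o)\leq C\sum_{|o'-o|\leq2\rho}\bp(\text{the switch }o'\text{ is pivotal}).
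\end{equation}

Put $o=0$ and let $z\in V\cap\Lambda_5$ be pivotal. Turn off the switches in $\bb(0,2\rho)$ one by one, which changes probabilities by a bounded factor. If $E$ fails at some step, we have produced a pivotal switch. Otherwise $z$ is still pivotal, and we modify the points in $\bb(0,\rho)$ in three steps.

\emph{Deletion.} Take a simple path from $A$ to $A'$. It passes through $z$, and its steps with an end in $\bb(0,\rho)$ have length at most $1$. Starting from $A'$, let $y$ be its first vertex in $\bb(0,\rho)$, so that $|y|>\rho-1$. Starting from $A$, let $x^-,x^+$ be its first step into the open ball of radius $|y|$. Let $x=x^-$ if $|x^-|\leq|y|+0.4$, and $x=x^+$ otherwise. Then
\[|y|-0.6\leq|x|\leq|y|+0.4.\]
Delete all points $p\neq x$ with $|p|<|y|$. Now $x$ is joined to $A$ and $y$ to $A'$. The event $E$ fails, because $z$ has been deleted and any new gap is switched off. In particular, $|x-y|>1$.

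\emph{Two segments.} Let $\xi$ be a unit vector orthogonal to $y$, pointing along the component of $x-y$ orthogonal to $y$ if this is not zero. Let
\[e_x=-x/|x|,\qquad e_y=-\cos(20^\circ)\,y/|y|-\sin(20^\circ)\,\xi,\]
and $\sigma_v=\{v+se_v:0.99\leq s\leq100\}$ for $v\in\{x,y\}$. For large $\rho$, every remaining point $p$ with $1<|p-v|\leq300$ satisfies
\begin{equation}\label{Eq: cone}
\langle p-v,e_v\rangle\leq0.41\,|p-v|.
\end{equation}
Indeed, $\langle p-v,-v/|v|\rangle=|v|-|p|+O(1/\rho)$. For $v=x$ this is at most $0.4+O(1/\rho)$. For $v=y$ and $p\neq x$ it is at most $O(1/\rho)$, and $\sin20^\circ<0.35$. For $v=y$ and $p=x$ we have $\langle x-y,\xi\rangle\geq0.8-O(1/\rho)$, so the left side of (\ref{Eq: cone}) is at most $0.6\cos20^\circ-0.8\sin20^\circ+O(1/\rho)<0.3$.

Writing $u=|p-v|$, (\ref{Eq: cone}) gives $|p-v-se_v|^2\geq u^2+s^2-0.82us\geq1.18us>1.16$. Thus every remaining point within $1.05$ of $\sigma_v$ is within $1$ of $v$, and so it is already joined to $v$. Moreover, the two segments are more than $1.1$ apart. This is clear if $|x-y|>300$. Otherwise, $\langle\,\cdot-y,\xi\rangle$ is at least $0.8-O(1/\rho)$ on $\sigma_x$, and it equals $-s\sin20^\circ<-0.33$ on $\sigma_y$.

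\emph{Insertion.} The inner ends of the segments lie in $\bb(0,\rho-90)$, and each is at distance at least $30$ from the other segment. So the segments can be prolonged inside $\bb(0,\rho-90)$ to two curves, more than $1.1$ apart, which end radially at $2e_1$ and $-2e_1$. For instance, move both inwards to a common sphere, slide one along it until they are antipodal, and then keep them antipodal while turning slowly and moving inwards.

Choose points along each curve, including its two ends, with consecutive distances at most $0.9$ and with only $\pm2e_1$ in $\bb(0,2.8)$. In a fixed grid of cubes of diameter $10^{-4}$, the cubes containing these points are empty. Put one point anywhere in each. This creates a $1$-chain from $x$ and a $1$-chain from $y$ which finish at the two ends of a gap at $0$, and no other connection between $A$ and $A'$. Hence the switch $0$ is pivotal, and Lemma \ref{Lemma: energy} gives (\ref{Eq: piv}).
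\end{proof}

We fix this $\mu$ for the rest of the paper.

\begin{lema}\label{Lemma: shell}
Let $r$ be a large integer, $\sqrt r\leq s\leq r$, $U=\Lambda_{r+s}\setminus\Lambda_r$ and $a,a'\in\partial\Lambda_r$. At intensity $\mu$, the graph $H(U)$ joins $\bb(a,1/2)$ to $\bb(a',1/2)$ with probability at least a constant $c>0$.
\end{lema}

\begin{proof}
Let $V$ be the set of points at distance more than $3\rho+1$ from the complement of $U$. By Proposition \ref{Prop: enhancement}, it suffices to find a $1$-chain when the intensity on $V$ is $\mu'$.

Let $\ell$ be a large constant. Choose a sequence of cubes in $V$ such that, of any two consecutive ones, one contains the other and has twice its side. It starts with a cube of side $\ell$ at bounded distance from $a$, doubles up to a side between $s/40$ and $s/20$, goes round the shell in $O(r)$ steps alternating this side and its double, and halves down to a cube of side $\ell$ at bounded distance from $a'$. The probabilities that Theorem \ref{Th: perc} ii) fails in these cubes add up to less than $1/2$. If it holds in all of them, their large components are joined, so a $1$-chain connects the first cube to the last. We complete the connection by filling the empty cubes of a fine grid in bounded neighbourhoods of $a$ and $a'$ in $U$, and apply Lemma \ref{Lemma: energy}.
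\end{proof}

The \emph{invasion} from a point $x$ of a configuration starts with $\{x\}$ and repeatedly adds the point nearest to the current set, as long as its distance is at most $3$. If it leaves $\Lambda_r$, the first point added outside $\Lambda_r$ is its \emph{exit}, and $I_r(x)$ is the set invaded before the exit. If some $t$-chain from $x$ leaves $\Lambda_r$, with $t\leq3$, then the invasion leaves $\Lambda_r$ using only steps of length at most $t$.

Let $\tau_0=2.002$ and let $R$ be a multiple of $30$.

\begin{definicion}
A configuration is \emph{good at $0$} if:
\begin{itemize}
\item[G1)] $\Lambda_{5R}$ contains at most $R^{d+1}$ points.
\item[G2)] No $1$-chain from $\Lambda_{3R}$ leaves $\Lambda_{4R}$.
\item[G3)] If the invasions from $x,y\in\Lambda_{2R}$ leave $\Lambda_{3R}$, then $H(\Lambda_{3R})$ joins $I_{3R}(x)$ to $I_{3R}(y)$.
\item[G4)] Some $\tau_0$-chain from $\Lambda_{R/2}$ leaves $\Lambda_{4R}$. All points of $\Lambda_{2R}$ from which a $\tau_0$-chain leaves $\Lambda_{3R}$ are joined to each other by $\tau_0$-chains in $\Lambda_{5R}$.
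\end{itemize}
Being good at $u\in R\bz^d$ is defined by translation. It depends only on the points in $u+\Lambda_{5R}$.
\end{definicion}

\begin{prop}\label{Prop: good}
At intensity $\mu$ and for large $R$, the configuration is good at $0$ with probability at least $1-e^{-c\sqrt R}$.
\end{prop}

\begin{proof}
G1 is a Poisson tail bound and G2 follows from Theorem \ref{Th: perc} i). Since $\tau_0^d\mu>\mu_c$, G4 follows from Theorem \ref{Th: perc} ii), rescaled and applied to $\Lambda_{R/2}$ and $\Lambda_{5R}$.

For G3 we make one attempt in each of many shells, as in the classical arguments of \cite[Chapter 7]{G}. By the Mecke formula, we may add two fixed points $x,y\in\Lambda_{2R}$ and bound the probability of failure for them. Consider the radii $r_i=2R+3i\lceil\sqrt R\,\rceil\leq3R$. Let $E_i$ be the event that both invasions leave $\Lambda_{r_i}$ and that $H(\Lambda_{r_i})$ does not join $I_{r_i}(x)$ to $I_{r_i}(y)$. These events decrease and contain the failure. So it suffices to prove that $\bp(E_{i+1})\leq(1-c)\,\bp(E_i)$.

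Divide $\Lambda_{r_i+3}\setminus\Lambda_{r_i}$ into tiles of side $3$, and each tile into congruent cubes of diameter at most $1/2$. A tile is \emph{full} if all its cubes are occupied. Suppose that we fill the empty cubes of a tile. Each invasion then follows its former course until it exits, either at its former exit or at a new point. Hence $E_i$ is preserved.

Apply Lemma \ref{Lemma: energy} to each tile $T$, on the event that $E_i$ holds and the exit of $x$ is in $T$. After filling $T$ this exit is still in $T$, so the resulting events are disjoint. Summing over $T$, with probability at least $c\,\bp(E_i)$ the event $E_i$ holds and the exit of $x$ is in a full tile. Now do the same for $y$. The exit of $x$ stays where it was or moves to the tile just filled. Thus, with probability at least $c^2\,\bp(E_i)$, the event $E_i$ holds and both exits are in full tiles.

This last event depends only on the points in $\Lambda_{r_i+3}$. Choose $a,a'\in\partial\Lambda_{r_i+3}$ in the two tiles. By Lemma \ref{Lemma: shell}, with conditional probability bounded below, the tiles are joined through $\Lambda_{r_{i+1}}\setminus\Lambda_{r_i+3}$. Then $E_{i+1}$ fails.
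\end{proof}

\section{Formation of a giant block}\label{Section: giant}

In this section we prove the following local statement.

\begin{prop}\label{Prop: local}
There are $\eta>0$, $\tau_\infty\in(2,3)$ and $\alpha_0$, depending only on $d$, with the following property. Let $\nu\geq0$ be bounded and measurable, with bounded support. Let $W$ be a ball such that $|\nu-\mu|\leq\eta$ on the concentric ball $2W$. Let $X$ be a Poisson process with intensity $\nu(n^{-1/d}z)$, and let $W_n=n^{1/d}W$. If $\alpha\geq\alpha_0$ and $\tau<\tau_\infty$, then with probability $1-O(n^{-4})$ some block of $\theta(\tau_\infty)$
\begin{itemize}
\item comes within distance $O(n^{1/(2d)})$ of every point of $W_n$, and
\item contains every block of $\theta(\tau)$ which meets $W_n$ and has width at least $10n^{1/(2d)}$.
\end{itemize}
\end{prop}

\subsection{Scales and hidden clumps}

The constants are chosen in the order $R,\eta,j_0,\alpha_0$. Take $R$ large in terms of $d$, and $0<\eta<\mu/2$ with $\eta(10R)^d\leq R^{-20d}/3$. Let
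\[R_j=R^{2^j},\qquad M=\#(10\bz^d\cap\Lambda_{5R}),\qquad\beta=\frac1{16M(d+2)}.\]
For $0\leq j\leq j_0$ put $k_j=1$ and $\tau_j=\tau_0$. For $j>j_0$ let $k_j$ be the largest integer $k$ with $k^k\leq R_j^\beta$, and put
\[p_j=k_j^{-(d+2)k_j},\qquad\tau_j=\tau_{j-1}+4/k_j.\]
Then $k_j$ has order $2^j/j$ and $p_j^M\geq R_j^{-1/16}$. So we can take $j_0$ such that $\tau_\infty:=\lim\tau_j\leq2.005$, $M\sum_{j>j_0}p_j\leq R^{-20d}/3$ and, for $j>j_0$,
\begin{equation}\label{Eq: pj}
(p_j/4)^M\geq R_j^{-1/8},\qquad p_j\leq\frac1{k_j!}\Big(\frac\mu2\,\mathrm{vol}\,\bb(0,1/k_j)\Big)^{k_j}.
\end{equation}
By the maximality of $k_j$, there is $\beta'=\beta'(d)>0$ such that
\begin{equation}\label{Eq: kj}
(2k_j)^{k_j}\geq R_j^{\beta'}\qquad\text{for all }j\geq0.
\end{equation}
We assume $\alpha_0\geq R^{d+1}$. Let $J$ be the largest $j$ with $R_j\leq n^{1/(2d)}$, so that $R_J>n^{1/(4d)}$. We only consider levels $j\leq J$, and $n$ is large.

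We now generate $X$ together with some labels. Sample it first outside the balls $\bb(o,0.2)$, $o\in10\bz^d$. Suppose that $\bb(o,2.5)\subset2W_n$ and that $o$ is a gap of this partial configuration. For $j_0<j\leq J$ choose, as a function of the two ends, a point $z_{o,j}\in\bb(o,0.15)$ at distance $\tau_{j-1}+2/k_j$ from both. It exists on their bisector because $2.002\leq\tau_{j-1}<\tau_j\leq2.005$. A \emph{$j$-shape} is a set of $k_j$ independent uniform points in $\bb(0,1/k_j)$. Let $\kappa_{o,j}$ be the law of a $j$-shape translated by $z_{o,j}$.

Let $\pi_o$ be the probability that $\bb(o,0.2)$ is empty. By (\ref{Eq: pj}), and since the measures $\kappa_{o,j}$ have disjoint supports, the law of $X\cap\bb(o,0.2)$ is at least
\[\pi_o\Big(\delta_\emptyset+\sum_jp_j\kappa_{o,j}\Big).\]
So, with probability $\pi_op_j$, we give $o$ the \emph{label} $j$ and fill the ball according to $\kappa_{o,j}$. These points form a \emph{$j$-clump}. With the remaining probability $o$ has no label and the ball is filled according to the remaining measure. The other balls are filled as usual. All this is done independently in different balls, and $X$ has the right law.

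Let $X^0$ be $X$ with the clumps removed. From now on, gaps and goodness refer to $X^0$. Given $X^0$, the gaps with $\bb(o,2.5)\subset2W_n$ receive independent labels, the label $j$ having probability $p_j/(1+\sum_ip_i)\geq p_j/2$, and independent shapes. Notice that a $j$-clump is a $\tau_{j-1}$-component of $X$, and that all its points are within $\tau_j$ of both ends of its gap.

For $j>j_0$, let $\mathcal F_j$ be generated by $X^0$, by the labels smaller than $j$ with their clumps, and by the unordered collections of the shapes of the $i$-clumps for each $i\geq j$. It determines all the distances of $X$ up to $\tau_{j-1}$. Hence, by Remark \ref{Remark: basic}, it determines $\theta(\tau_{j-1})$ outside the clumps with label at least $j$.

Let $\mathcal G_j$ be the set of gaps with $\bb(o,2.5)\subset2W_n$ and no label smaller than $j$. Given $\mathcal F_j$, the set $L_j$ of gaps with label $j$ is uniform among the subsets of $\mathcal G_j$ of its size. To obtain independence, draw a new binomial variable $N$ with parameters $\#\mathcal G_j$ and $p_j/4$. Let $S_j$ be a uniform $N$-subset of $L_j$ if $N\leq\#L_j$, and of $\mathcal G_j$ otherwise. Given $\mathcal F_j$, the set $S_j$ contains each element of $\mathcal G_j$ independently with probability $p_j/4$.

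Let $\Gamma$ be the event that $S_j\subset L_j$ for all $j_0<j\leq J$. Except with exponentially small probability, the number of unlabelled gaps has order $n$. Since $p_j\geq n^{-1/2}$, Chernoff's bound gives $\bp(\Gamma)=1-O(n^{-4})$.

\subsection{Merging blocks at one scale}

A block $B\in\theta(\tau_j)$ is \emph{$j$-heavy} if $w_{\tau_j}(B)>\alpha k_j$. It then contains a \emph{$j$-core}, meaning a set of more than $\alpha k_j$ points with diameter at most $3$. Write $x\equiv_jy$ if $x$ and $y$ are in the same block of $\theta(\tau_j)$, or if both are in $j$-heavy blocks. This is an equivalence relation. By Lemma \ref{Lemma: merge},
\begin{equation}\label{Eq: trivial}
|x-y|\leq\tau_0\ \text{ implies }\ x\equiv_jy\qquad\text{for }j\leq j_0.
\end{equation}
For $j\geq1$, a \emph{$j$-long block} is a block of $\theta(\tau_{j-1})$ of width at least $10R_j$.

A \emph{$j$-site} is a point $v\in R_j\bz^d$ with $v+\Lambda_{30R_j}\subset2W_n$. Its \emph{cell} is $v+\Lambda_{R_j/2}$. Two $j$-sites are \emph{neighbours} if their cells meet. A \emph{path} is a sequence of $0$-sites in which consecutive terms are neighbours.

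\begin{lema}\label{Lemma: weld}
Let $u$ be a good $0$-site and $j\geq1$. If $j>j_0$, assume that all gaps in $u+\Lambda_{5R}$ have label $j$. Then all $j$-long blocks meeting $u+\Lambda_{2R}$ lie in one $\equiv_j$-class.
\end{lema}

\begin{proof}
Put $u=0$ and let $x,y\in\Lambda_{2R}$ lie in $j$-long blocks. The clumps meeting $\Lambda_{5R}$ are $\tau_{j-1}$-components. So there are $\tau_{j-1}$-chains of $X^0$ from $x$ and from $y$ which leave $\Lambda_{3R}$. If $j\leq j_0$, we conclude by G4 and (\ref{Eq: trivial}).

Let $j>j_0$. The invasions from $x$ and $y$ in $X^0$ leave $\Lambda_{3R}$ with steps of length at most $\tau_{j-1}$. By G3, $x$ and $y$ are joined in $\Lambda_{3R}$ by steps of three kinds, and we check that each preserves the class.

Consider a step of an invasion, from an invaded point $p$ to a new point $p'$. At that moment no point outside the invaded set is closer to it than $|p-p'|$. So, just before time $|p-p'|$, the block of $p$ lies in the invaded set. By G1 it has at most $\alpha$ points, and Lemma \ref{Lemma: merge} merges $p$ with $p'$.

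Consider a step $p,p'$ of length at most $1$. By G2, just before time $|p-p'|$ the block of $p$ lies in $\Lambda_{4R}$. The same argument applies.

Finally, consider the two ends of a gap, and let $K$ be its $j$-clump. At the time equal to its diameter, $K$ is an isolated simplex, so it is a block. Lemma \ref{Lemma: merge}, applied to $K$ and each end, shows that both ends are in the $\equiv_j$-class of $K$.
\end{proof}

A $0$-site $u$ is \emph{fine} if it is good and no gap in $u+\Lambda_{5R}$ has a label. For $j\geq1$, it is \emph{$j$-alive} if it is fine and its cell meets a $j$-long block. A $j$-site $v$, with $j\geq1$, is \emph{fine} if:
\begin{itemize}
\item[F1)] Every path in $v+\Lambda_{5R_j}$ of width at least $R_j^{2/3}$ contains a $j$-alive site.
\item[F2)] All $j$-long blocks meeting $v+\Lambda_{2R_j}$ lie in one $\equiv_j$-class.
\end{itemize}

\begin{obs}\label{Remark: class}
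Each fine $j$-site has a \emph{principal} $\equiv_j$-class, which meets its cell, and fine neighbours have the same one. For $j\geq1$ it is the class in F2: by F1, applied to a straight path from $v$, some $j$-long block meets the cell. For $j=0$ it is the class of the points in G4, by (\ref{Eq: trivial}).
\end{obs}

Let $m=16\cdot201^d$.

\begin{lema}\label{Lemma: step}
Let $v$ be a $(j+1)$-site. Suppose that $v+\Lambda_{20R_{j+1}}$ meets no $j$-core and contains at most $m$ $j$-sites which are not fine. Then $v$ satisfies F1.
\end{lema}

\begin{proof}
A \emph{layer} is the set of $j$-sites in $v+\Lambda_{20R_{j+1}}$ with a given value of one coordinate. Consider a path in $v+\Lambda_{5R_{j+1}}$ of width at least $R_{j+1}^{2/3}=R_j^{4/3}\geq(m+2)R_j$. It visits cells of $m+1$ parallel layers. So it visits the cell of a site $v'$ in a layer whose sites are all fine. These sites have a common principal class $\mathcal C$. Since $d\geq2$, the width of $\mathcal C$ is at least $10R_{j+1}$.

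The path contains a fine $0$-site $u$ whose cell meets $\mathcal C$. For $j=0$ take $u=v'$. For $j\geq1$, apply F1 and F2 at $v'$ to a piece of the path of width between $R_j^{2/3}$ and $R_j^{2/3}+R$ starting in the cell of $v'$.

Let $B\subset\mathcal C$ be a block of $\theta(\tau_j)$ meeting the cell of $u$. If $B$ is not $j$-heavy, then $B=\mathcal C$. If it is, it contains a $j$-core, which lies outside $v+\Lambda_{20R_{j+1}}$. In both cases $B$ has width at least $10R_{j+1}$. Thus $u$ is $(j+1)$-alive.
\end{proof}

A set of $j$-sites is \emph{separated} if their distances in the maximum norm are at least $100R_j$. The next lemma is the adaptation of \cite{BT}.

\begin{lema}\label{Lemma: sprinkling}
Let $S$ be a separated set of $j$-sites, $j\geq1$. The probability that $\Gamma$ holds and every site of $S$ satisfies F1 but not F2 is at most $R_j^{-80d\#S}$.
\end{lema}

\begin{proof}
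Let $j>j_0$ and condition on $\mathcal F_j$, which determines the $j$-long blocks. Call a $0$-site $u$ \emph{available} if it is good, its cell meets a $j$-long block and all gaps in $u+\Lambda_{5R}$ belong to $\mathcal G_j$. This is determined by $\mathcal F_j$, and $j$-alive sites are available. An available site is \emph{marked} if all these gaps belong to $S_j$. By (\ref{Eq: pj}) this has probability at least $R_j^{-1/8}$. On $\Gamma$, Lemma \ref{Lemma: weld} applies to the marked sites.

We may assume that every $v\in S$ satisfies F1 with ``available'' in place of ``$j$-alive''. We shall use only marks which depend on the gaps in $v+\Lambda_{5R_j}$, and these are independent for different $v$. So it suffices to treat one site, say $v=0$.

Consider a shell $\Lambda_{r+s}\setminus\Lambda_r$ with $s=3R_j^{2/3}$ and $2R_j\leq r\leq4R_j$. The \emph{sites of the shell} are the available $u$ such that $u+\Lambda_{5R}$ is contained in it. By our assumption, every curve crossing the shell meets the cell of one of them. In $\br^d$, if a finite union of disjoint closed sets separates two points, then one of the sets does (the Phragm\'en--Brouwer property). Hence some connected union $Z$ of these cells separates the two sides of the shell. A $j$-long block which meets $\Lambda_r$ is $3$-connected and leaves $\Lambda_{r+s}$, so it comes within distance $3$ of $Z$. This has two consequences.

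First, taking $r=4R_j$ and using G1, at most $R^{d+1}(11R_j/R)^d\leq R_j^{2d}$ of the $j$-long blocks meet $\Lambda_{4R_j}$.

Second, colour the $j$-long blocks with two colours, so that both colours meet $\Lambda_r$. Then $u+\Lambda_{2R}$ meets both colours for some site $u$ of the shell. Otherwise each site of $Z$ would see exactly one colour. Neighbours see a common block, so this colour would be constant on $Z$, although both colours come within distance $3$ of $Z$.

Let $\ell=\lceil2d\log_2R_j\rceil$ and $r_i=4R_j-2iR_j/\ell$ for $0\leq i\leq\ell$. Fix at least $R_j^{1/4}$ disjoint shells in each $\Lambda_{r_{i-1}}\setminus\Lambda_{r_i}$. We group the $j$-long blocks, starting with one group for each. In round $i$, for every marked site $u$ of the shells in $\Lambda_{r_{i-1}}\setminus\Lambda_{r_i}$, we unite the groups meeting $u+\Lambda_{2R}$. On $\Gamma$, every group lies in one $\equiv_j$-class. Let $N_i$ be the number of groups meeting $\Lambda_{r_i}$ after round $i$, so that $N_0\leq R_j^{2d}$.

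Suppose that at least two groups meet $\Lambda_{r_i}$ before round $i$, and fix one of them. Each shell of this round has a site which, if marked, unites it with another group meeting $\Lambda_{r_{i-1}}$. These marks are independent of each other and of the previous rounds. So none occurs with probability at most $\exp(-R_j^{1/8})$. If each of these groups is united with another one, then $N_i\leq N_{i-1}/2$.

Thus $N_i\leq\max\{1,N_{i-1}/2\}$ for all $i$, except with probability at most $\ell R_j^{2d}\exp(-R_j^{1/8})\leq R_j^{-80d}$. In that case $N_\ell\leq1$, which on $\Gamma$ gives F2.

For $j\leq j_0$, Lemma \ref{Lemma: weld} applies to every $j$-alive site. Taking all these sites as available and marked, the same argument shows that F1 implies F2.
\end{proof}

\subsection{Induction over the scales}

\begin{lema}\label{Lemma: induction}
If $\alpha_0$ is large enough in terms of $d$, then every separated set $S$ of $j$-sites, $0\leq j\leq J$, satisfies
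\[\bp(\Gamma\text{ holds and no site of }S\text{ is fine})\leq R_j^{-20d\#S}.\]
\end{lema}

\begin{proof}
Separated $0$-sites are fine independently. If $u$ is not fine, either there is a label in $u+\Lambda_{5R}$, or $X=X^0$ there and $X$ is not good at $u$. Coupling $X$ with a process of intensity $\mu$ and using Proposition \ref{Prop: good}, this has probability at most $M\sum p_j+\eta(10R)^d+e^{-c\sqrt R}\leq R^{-20d}$.

Assume the claim for $j$. By Lemma \ref{Lemma: step}, a $(j+1)$-site $v$ which is not fine is of one of the following types:
\begin{itemize}
\item[1)] $v+\Lambda_{20R_{j+1}}$ contains more than $m$ $j$-sites which are not fine;
\item[2)] $v+\Lambda_{20R_{j+1}}$ meets a $j$-core;
\item[3)] $v$ satisfies F1 but not F2.
\end{itemize}
We claim that, for each type and each separated set $S'$, the probability that $\Gamma$ holds and all sites of $S'$ have that type is at most $R_{j+1}^{-80d\#S'}$. For type 3 this is Lemma \ref{Lemma: sprinkling}.

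For type 1, each box contains $16$ separated $j$-sites which are not fine, and there are at most $(41R_j)^{16d}$ choices for them. Their union over $v\in S'$ is separated. The claim follows from the induction hypothesis, because $(41R_j)^{16d}R_j^{-320d}\leq R_j^{-160d}=R_{j+1}^{-80d}$.

For type 2 the events are independent. A $j$-core meeting a unit cube lies in the concentric cube of side $7$. If the intensity there is at most $\lambda$, this has probability at most
\begin{equation}\label{Eq: core}
\big(e\,7^d\lambda/(\alpha k_j)\big)^{\alpha k_j}.
\end{equation}
Take $\lambda=2\mu_c$. For $\alpha\geq2e\,7^d\lambda$, (\ref{Eq: kj}) bounds this by $R_j^{-\alpha\beta'}$. There are $(40R_j^2)^d$ unit cubes, so the claim holds for $\alpha_0$ large, uniformly in $j$.

Finally, if no site of a nonempty $S$ is fine, at least a third of them have the same type. So the probability is at most $3\cdot2^{\#S}R_{j+1}^{-80d\#S/3}\leq R_{j+1}^{-20d\#S}$.
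\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop: local}]
There are $O(n)$ $J$-sites and $R_J^{-20d}\leq n^{-5}$. By Lemma \ref{Lemma: induction}, with probability $1-O(n^{-4})$ they are all fine. By Remark \ref{Remark: class}, those whose cells meet $W_n$ have a common principal class $\mathcal C$. It meets all these cells, which cover $W_n$, and it contains every $J$-long block meeting $W_n$.

Now use (\ref{Eq: core}) on the whole support, with $j=J$ and $\lambda=\sup\nu$. Since $k_J\to\infty$, for large $n$ the bound is at most $(2k_J)^{-\alpha k_J/2}\leq n^{-\alpha\beta'/(8d)}$, whatever the value of $\lambda$. The support is covered by $O(n)$ unit cubes. So, if $\alpha_0\geq40d/\beta'$, with probability $1-O(n^{-4})$ there is no $J$-core. Then no block is $J$-heavy and $\mathcal C$ is a block of $\theta(\tau_J)$. Since $\tau\leq\tau_{J-1}$ for large $n$, the block of $\theta(\tau_\infty)$ containing $\mathcal C$ has both properties.
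\end{proof}

\section{$SL(\alpha)$ in dimension at least two}

\begin{teorema}\label{Th: main}
For every $d\geq2$ there are $\alpha_0(d)$ and $C(d)$ with the following property. Let $\alpha\geq\alpha_0(d)$, let $\Omega\subset\br^d$ be bounded, open and connected, and let $f$ be a bounded, continuous, positive probability density on $\Omega$. Then the dendrogram of $SL(\alpha)$ on $X_n$ satisfies, almost surely:
\begin{itemize}
\item[a)] For every $\varepsilon>0$ there is $K=K(f,\varepsilon)$ such that, for large $n$, one block of $\theta(Kn^{-1/d})$ comes within distance $\varepsilon$ of every point of $\Omega$.
\item[b)] If $O,O'\subset\Omega$ are open and nonempty then, for large $n$, every block of the dendrogram which contains $X_n\cap O$ meets $O'$.
\item[c)] $h_\alpha(X_n)\to0$.
\item[d)] If $\Omega=(0,1)^d$ and $f$ is continuous and positive on $[0,1]^d$ then, for large $n$,
\[h_\alpha(X_n)\leq C(d)\Big(\frac{\log n}{n\min f}\Big)^{1/d}.\]
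\end{itemize}
\end{teorema}

\begin{proof}
A Poisson process of intensity $nf$ has exactly $n$ points with probability of order $n^{-1/2}$, and then it is distributed as $X_n$. By the Borel--Cantelli lemma, a property which fails for this process with probability $O(n^{-4})$ holds for $X_n$ almost surely for large $n$.

a) Every point of $\Omega$ is the centre of an open ball $W$ with $2W\subset\Omega$ and $|\sigma_W^df-\mu|\leq\eta/2$ on $2W$, for some $\sigma_W>0$. Choose finitely many such balls whose union is connected and comes within $\varepsilon/2$ of every point of $\Omega$. Replacing $\eta/2$ by $\eta$, we may take the numbers $\sigma_W$ distinct.

Dilate by $n^{1/d}/\sigma_W$ and apply Proposition \ref{Prop: local}. We obtain a block $B_W$ of $\theta(\tau_\infty\sigma_Wn^{-1/d})$ which comes within $o(1)$ of every point of $W$. Suppose that $W$ meets $W'$ and $\sigma_W<\sigma_{W'}$. Then $B_W$ meets $W'$ and its width is bounded below. The second property for $W'$, with $\tau=\tau_\infty\sigma_W/\sigma_{W'}$, gives $B_W\subset B_{W'}$. (For each $W'$ we use the largest of these finitely many values of $\tau$.) Hence all the $B_W$ lie in one block of $\theta(Kn^{-1/d})$, where $K=3\max\sigma_W$.

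b) We may assume that $O,O'$ are balls from a countable base, with closures in $\Omega$. By a), for some $K$ one block of $\theta(t)$, $t=Kn^{-1/d}$, meets both. There are order $n$ disjoint balls of radius $3t$ in $O$. In the Poisson process, independently and with probability bounded below, each contains exactly one point and this point is within $t$ of the centre. So, almost surely for large $n$, $O$ contains two singleton blocks of $\theta(t)$. A block containing $X_n\cap O$ therefore appears after time $t$, and it contains the block which meets $O$ and $O'$.

c) Fix a small $\varepsilon$. For large $n$ some distance $t_i$ lies in $(2\varepsilon,3\varepsilon)$. By a), one block of $\theta(t_{i-1})$ meets $\bb(z,t_i/2)$ for every $z\in X_n$. By Lemma \ref{Lemma: absorb} it is adjacent at $t_i$ to all the other blocks. So $h_\alpha(X_n)\leq3\varepsilon$.

d) Let $t=C_1(\log n/(n\min f))^{1/d}$. By Chernoff's bound on a fine net of centres, there are positive $C_1,c_1,c_2$, depending only on $d$, such that almost surely for large $n$
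\[c_1nf(z)t^d\leq\#(X_n\cap\bb(z,s))\leq c_2nf(z)t^d\qquad(z\in[0,1]^d,\ t/8\leq s\leq2t).\]
In particular, each point has at least two others at a distance in $[t,2t]$, so this interval contains at least $n$ of the $t_i$. Mergers take place at no more than $n-1$ times. So there is $t_i\in[t,2t]$ at which no two blocks are adjacent.

Let $B\in\theta(t_i)=\theta(t_{i-1})$ and let $z$ be given by Lemma \ref{Lemma: absorb}. Then $B$ contains $X_n\cap\bb(z,t/2)$ and $w_{t_i}(B)\leq c_2nf(z)t^d$. Choose $r>0$, depending only on $f$, such that $f$ changes by a factor of at most $2$ over distance $r$. Let $z',z''\in\bb(z,r)\cap[0,1]^d$ with $|z'-z''|\leq t/4$, and suppose that $B$ contains $X_n\cap\bb(z',t/2)$. The set $Y=X_n\cap\bb(z'',t/4)$ lies in $B$, and $\alpha\#Y\geq w_{t_i}(B)$ provided $\alpha_0\geq2c_2/c_1$. If a sample point $x\in\bb(z'',t/2)$ were not in $B$, the simplex $Y\cup\{x\}$ would satisfy (\ref{Eq: rule}). Hence $B$ contains $X_n\cap\bb(z'',t/2)$.

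Repeating this along segments from $z$, we see that $B$ contains $X_n\cap\bb(z,r)$. So it contains the block given by a) for $\varepsilon=r/2$. Since $B$ was arbitrary, $\theta(t_i)=\{X_n\}$.
\end{proof}

\begin{obs}
The bound in d) is optimal up to the constant. By property $A3$, see \cite{M3}, $h_\alpha(X_n)$ is at least the height of $SL$. This is at least the largest nearest neighbour distance, which already has order $(\log n/(n\min f))^{1/d}$, see \cite[Chapter 7]{P}. Part b) shows that Hartigan consistency fails whenever a set $\{f\geq\lambda\}$ has two components with nonempty interior.
\end{obs}

\section{Conclusions}

The unchaining condition compares the dimensions of simplices in order to compare densities. On the line, two large blocks touch at a single place, and they first touch when simplices already have order $\log n$ points. There the comparison works. In higher dimension, large blocks touch along a long frontier while typical simplices are still bounded. For $\alpha\geq\alpha_0(d)$, accidental clumps on this frontier merge the blocks before the density can be measured. See Table \ref{tabla}.

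\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Shallow valley & Deep valley\\
\hline
$SL$, any $d$ & no & no\\
\hline
$SL(\alpha)$, $d=1$, $\alpha\geq2$ & no & yes\\
\hline
$SL(\alpha)$, $d\geq2$, $\alpha\geq\alpha_0(d)$ & no & no\\
\hline
\end{tabular}
\medskip
\caption{Whether the two modes of a positive bimodal density stay apart up to a height bounded away from $0$. The valley is shallow if the ratio of the lower peak to the bottom is less than $\alpha$, and deep if it is at least $C\alpha$.}
\label{tabla}
\end{table}

The number $\alpha_0(d)$ given by the proof is very large and we have not estimated it. We prove nothing for smaller $\alpha$ when $d\geq2$, nor for the variant $SL^*(\alpha)$. A hypersurface has about $n^{(d-1)/d}$ places for a clump, against $n$ in the whole sample. This suggests, only as a conjecture, that parts a) to c) of Theorem \ref{Th: main} hold for every $\alpha>d/(d-1)$.

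\end{document}
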